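# A Sharp Threshold on I.I.D. Inputs for Spurious Minima Close to a Near-Identity Two Layer ReLU Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for neural networks often begin with weights that are already close to the true ones. It is not well understood how close each neuron must be, or how the answer depends on the input distribution. We study this question for the population loss of a two layer ReLU network with average pooling, $n$ neurons, $n$ inputs and a teacher near the identity. The input coordinates are i.i.d. with unit variance. Their density is even, Lipschitz, positive at zero and satisfies a Poincaré inequality.

We prove a sharp threshold in $\mu=\mathbb E|z_1|$. If $\mu^2<4/5$, the teacher is the only critical point at which every neuron has error below a constant independent of $n$, and projected gradient descent converges linearly from errors of this order. If $\mu^2>4/5$ and $n$ is large, some teachers arbitrarily near the identity have a spurious local minimum at which every neuron has error $O(n^{-1/2})$. Gradient descent is trapped near this minimum, and the order $n^{-1/2}$ is optimal.

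**Key words:** Input distribution, Spurious local minimum, ReLU network, Gradient descent

## Contents

1. Introduction
2. In case of small total error
3. Generalization for small error in each neuron
4. Conclusion

Bibliography

5. Appendix

# Chapter 1. Introduction

Gradient descent trains neural networks although their losses are not convex. A standard way to study this is to let a teacher network generate the labels and to ask when a student recovers its weights. For Gaussian input, Zhong et al. [14] and Zhang et al. [13] proved convergence from a neighborhood whose radius is polynomially small in the width. Li and Yuan [8] reached a ball of constant radius in operator norm when the teacher is near the identity. Safran and Shamir [10] showed that spurious local minima exist, and Arjevani and Field [1] analyzed infinite families of them. Huang et al. [6] describe such families by the number of neurons that point against their teacher neurons.

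Less is known for other inputs. Du et al. [4] replaced the Gaussian assumption by a smoothness condition, for one neuron and for one convolutional filter. Young [12] studied one smooth neuron with independent non-Gaussian coordinates. Park [9] carried the smoothness of [4] over to $n$ neurons with average pooling. It is measured there by an eigenvalue $m_{min}(\phi)$, where $\phi$ is the angle between each neuron and its teacher neuron. The resulting bound gives convergence when $m_{min}$ exceeds ten times a cross term. This leaves open how much smoothness is really needed for the admissible error of each neuron to be independent of $n$.

We answer this question for the loss landscape, in the case of near-identity teachers and symmetric i.i.d. inputs with a regular density (Assumption 2.1). For the identity teacher, Park's smoothness at angle zero is $(1-\mu^2)/(4n^2)$, where $\mu=\mathbb E|z_1|$. Its critical value is exactly $1/(20n^2)$, that is, $\mu^2=4/5$.

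- For smoother inputs, the loss satisfies a Polyak–Łojasiewicz inequality whenever each neuron is within a constant distance of its teacher neuron. This region contains matrices at distance of order $\sqrt n$ in operator norm. To our knowledge the statement is new even for Gaussian input. Our algorithm on this larger region uses a projection, which [8] does not need.
- For less smooth inputs and large $n$, some teachers have a spurious local minimum at which all neurons are within $O(n^{-1/2})$ of their teacher neurons. No neuron is reversed, in contrast with the families in [6].

Several tools come from earlier work. Separating a second order matrix loss from the higher order terms is familiar for Gaussian input [5]. Our separate treatment of the mean of the residual plays the role of the potential function in [8]. The projected iteration is analyzed as in [7]. We use Hessians in variance bounds in the spirit of [3], and symmetric subspaces as in [1].

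**Chapter 2** introduces the network and treats small total error. **Chapter 3** states the threshold and gives examples on both sides. **Chapter 4** concludes, and the longer proofs are in **Chapter 5**.

# Chapter 2. In case of small total error

The input is $z\in\mathbb R^n$, and the weights $w_1,\dots,w_n$ are the rows of $W\in\mathbb R^{n\times n}$. With $\sigma(x)=\max(x,0)$ and a teacher $W_*$, the network and its population loss are

$$f(W,z)=\frac1n\sum_{i=1}^n\sigma(w_i^\top z),\qquad L(W)=\frac12\,\mathbb E\big(f(W,z)-f(W_*,z)\big)^2. \tag{2.1}$$

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{oper}$ for the operator norm, and $\|X\|_{row}$ for the largest norm of a row of $X$. The all-ones vector is $\mathbf 1$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm and $\operatorname{sd}$ is the standard deviation.

Gradient descent and its projected version with radius $R$ are

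$$W^{t+1}=W^t-\eta\nabla L(W^t), \tag{2.2}$$

$$W^{t+1}=\operatorname{Proj}_{\mathcal K}\big(W^t-\eta\nabla L(W^t)\big),\qquad \mathcal K=\{W:\|W-W^0\|_{row}\le R\}. \tag{2.3}$$

The projection keeps each neuron near its own initial value. It does not use the teacher.

**Assumption 2.1.** *The coordinates of $z$ are i.i.d. with variance $1$. Their density $p$ is even and Lipschitz on $\mathbb R$, and $\rho:=p(0)>0$. There is $C_P<\infty$ such that $\operatorname{Var}g(z_1)\le C_P\,\mathbb E g'(z_1)^2$ for all locally Lipschitz $g$.*

This assumption is in force throughout, and $p$ does not depend on $n$. The last condition is the Poincaré inequality. It holds for every density within constant factors of a log-concave density. It implies that all moments are finite, and that $\operatorname{Var}g(z)\le C_P\,\mathbb E\|\nabla g(z)\|^2$ in every dimension [2, Chapter 4]. We put $\mu=\mathbb E|z_1|\in(0,1)$.

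**Definition 2.2.** *(in Park [9], at angle zero and for $W_*=I$) The smoothness $m_{min}$ is the smallest eigenvalue of the matrix with blocks $n^{-2}\,\mathbb E[zz^\top\mathbb I\{z_i\ge0,\ z_j\ge0\}]$, $1\le i,j\le n$.*

Our calculations reduce to the random variables

$$P(B,Q)=\sum_{i,j}B_{ij}\operatorname{sgn}(z_i)z_j+z^\top Qz,\qquad Q=Q^\top.$$

**Lemma 2.3.** *Let $N=\frac\mu2(B+B^\top)+Q$, and define $N'$ from $B',Q'$ in the same way. Let $\nu_1=\operatorname{Cov}(|z_1|,z_1^2)$ and $\nu_2=\operatorname{Var}(z_1^2)>0$. Then*

$$\begin{aligned}\operatorname{Cov}\big(P(B,Q),P(B',Q')\big)={}&(1-\mu^2)\langle B,B'\rangle+2\sum_{i\ne j}N_{ij}N'_{ij}\\&+\sum_i\big[\nu_1(B_{ii}Q'_{ii}+Q_{ii}B'_{ii})+\nu_2Q_{ii}Q'_{ii}\big].\end{aligned} \tag{2.4}$$

*Moreover, $m_{min}=(1-\mu^2)/(4n^2)$ for $n\ge3$.*

*Proof.* The odd function $\zeta_i=\operatorname{sgn}(z_i)-\mu z_i$ is orthogonal to $z_i$ and has variance $1-\mu^2$. We have

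$$P(B,Q)=\sum_{i\ne j}B_{ij}\zeta_iz_j+2\sum_{i<j}N_{ij}z_iz_j+\sum_i\big(B_{ii}|z_i|+Q_{ii}z_i^2\big).$$

Distinct summands are uncorrelated, and $\operatorname{Var}|z_i|=1-\mu^2$. This gives (2.4).

The quadratic form of Definition 2.2 at a matrix $H$ equals $(\|H^\top\mathbf 1\|^2+\mathbb EP(H,0)^2)/(4n^2)$. By (2.4) it is at least $(1-\mu^2)\|H\|^2/(4n^2)$. Equality holds for antisymmetric $H$ with $H^\top\mathbf 1=0$, and a nonzero such $H$ exists when $n\ge3$. □

When the errors of all neurons together are small, convergence holds for every value of $\mu$.

**Theorem 2.4.** *There are $\delta,c>0$, depending only on $p$, with the following property. If $\|W_*-I\|_{oper}\le\delta$, $\|W^0-W_*\|\le\delta$ and $0<\eta\le cn$, then (2.2) satisfies*

$$\|W^{t+1}-W_*\|^2\le\Big(1-\frac{c\eta}{n^2}\Big)\|W^t-W_*\|^2.$$

*Proof.* See Section 5.3. □

So an error of $\delta/\sqrt n$ in each neuron is always admissible, and no other critical point lies that close to the teacher. The next chapter decides when the factor $1/\sqrt n$ can be removed from the latter statement.

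# Chapter 3. Generalization for small error in each neuron

We first explain informally where $4/5$ comes from. If the rows of $X$ are small, then

$$2n\big(f(I+X,z)-f(I,z)\big)\approx\mathbf 1^\top Xz+P(X,\rho X^\top X).$$

The term $\rho X^\top X$ comes from inputs on which a neuron and its teacher neuron have different signs. It is negligible for one neuron, but the contributions of many neurons can add up. Take $X=-\beta uu^\top$, where $u\perp\mathbf 1$ is a unit vector with small entries. By (2.4), the variance of the right side is about

$$(1-\mu^2)\beta^2+2(\rho\beta^2-\mu\beta)^2.$$

This quartic in $\beta$ has a second local minimum exactly when $\mu^2>4/5$. The first theorem shows that no other direction creates a critical point at a smaller value of $\mu$.

**Theorem 3.1.** *Assume $\mu^2<4/5$. There are $\delta,c>0$, depending only on $p$, such that the following hold for every $n$ and every teacher with $\|W_*-I\|_{oper}\le\delta$.*

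*(a) If $\|W-W_*\|_{row}\le\delta$, then*

$$\|\nabla L(W)\|^2\ge\frac c{n^2}L(W),\qquad L(W)\ge\frac c{n^2}\|W-W_*\|^2.$$

*In particular, $W_*$ is the only critical point in this region.*

*(b) If $\|W^0-W_*\|_{row}\le\delta/3$, $R=2\delta/3$ and $0<\eta\le cn$, then (2.3) satisfies $L(W^{t+1})\le(1-c\eta/n^2)L(W^t)$, and $W^t\to W_*$.*

*Proof.* See Section 5.3. □

For the other direction, put

$$\alpha_0=\frac{\mu-2\sqrt{1-\mu^2}}{2\rho}.$$

This number is positive exactly when $\mu^2>4/5$.

**Theorem 3.2.** *Assume $\mu^2>4/5$ and fix $0<\alpha<\alpha_0$. There are $c,C,n_0>0$, depending only on $p$ and $\alpha$, such that the following hold for $n\ge n_0$. Let $u\perp\mathbf 1$ be any unit vector with $\max_i|u_i|\le2/\sqrt n$, and let $W_*=I-\alpha uu^\top$.*

*(a) The loss has a local minimum $\widehat W$ with*

$$\|\widehat W-W_*\|_{row}\le\frac C{\sqrt n},\qquad L(\widehat W)\ge\frac c{n^2}.$$

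*(b) If $\|W^0-\widehat W\|\le c$ and $0<\eta\le cn$, then (2.2) has $L(W^t)\ge c/n^2$ for all $t$, and $\|W^t-W_*\|_{row}\le C/\sqrt n$ for all large $t$. The same holds for (2.3) when $R\ge\max(C/\sqrt n,\ 4\|W^0-\widehat W\|)$.*

*Proof.* See Section 5.4. □

Since $\|W_*-I\|=\alpha$ may be arbitrarily small, the theorem applies inside the class of teachers of Theorem 2.4. Hence the order $n^{-1/2}$ is optimal. The loss $1/n^2$ is of the same order as the loss caused by deleting one neuron.

The threshold does not involve $\rho$. Low probability near the decision boundaries is the favorable property suggested in [9, Theorem 3.5]. Here a small fixed value of $\rho$ changes the constants but does not remove the minimum.

If we ask only for a critical point, $\alpha$ need not be positive.

**Theorem 3.3.** *Let $\mu$ be arbitrary and fix a real number $\alpha<\alpha_0$. Let $n$ be even and sufficiently large, let $u=n^{-1/2}(1,\dots,1,-1,\dots,-1)^\top\perp\mathbf 1$, and let $W_*=I-\alpha uu^\top$. Then $L$ has a critical point $\widehat W$ with $L(\widehat W)>0$ and $\|\widehat W-W_*\|_{row}\le C/\sqrt n$, where $C$ depends only on $p$ and $\alpha$.*

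*Proof.* See Section 5.4. □

When $\mu^2>4/5$, this covers the teacher $W_*=I$ itself. When $\mu^2=4/5$, it covers every small negative $\alpha$. Therefore **the conclusion of Theorem 3.1(a) holds if and only if $\mu^2<4/5$**, that is, if and only if $m_{min}>1/(20n^2)$ for $n\ge 3$. For Gaussian input $\alpha_0=1-\sqrt{2\pi-4}$, so the teachers in Theorem 3.1(a) cannot be allowed to range over $\|W_*-I\|_{oper}\le0.52$.

It remains to see that both sides of the threshold contain natural distributions.

**Theorem 3.4.** *(a) If $p$ is unimodal, then $\mu^2\le3/4$. In particular, Theorem 3.1 applies to Gaussian, Laplace and logistic coordinates.*

*(b) Let $z_1$ have the law $\frac12N(b,1)+\frac12N(-b,1)$, rescaled to variance $1$. If $b\ge2$, then Theorem 3.2 applies. If $b=3$, it applies with $\alpha=2$, for which the teacher has orthonormal rows.*

*Proof.* (a) By Khinchine's representation of symmetric unimodal laws, $z_1$ has the law of $UY$, with $U$ uniform on $[-1,1]$ and $Y\ge0$ independent of $U$. So $\mu^2=(\mathbb EY)^2/4\le\mathbb EY^2/4=3/4$. The three named densities are Lipschitz and log-concave.

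(b) Before rescaling, the density is within constant factors of the log-concave function $\exp(-\frac12(|x|-b)_+^2)$. Hence Assumption 2.1 holds. Jensen's inequality gives $\mu^2>b^2/(1+b^2)\ge4/5$. For $b=3$ we have $\mu-2\sqrt{1-\mu^2}>1/\sqrt{10}$ and $\rho=\sqrt{5/\pi}\,e^{-9/2}<0.015$, so $\alpha_0>10$. □

# Chapter 4. Conclusion

For near-identity teachers and inputs satisfying Assumption 2.1, we found the exact smoothness needed to exclude spurious critical points within a constant error in each neuron. When $\mu^2<4/5$, there are none and projected gradient descent converges linearly. When $\mu^2>4/5$, spurious local minima can occur at error of order $n^{-1/2}$, and no closer.

We have not shown that gradient descent without projection stays in the region of Theorem 3.1, or that random initialization reaches the minimum of Theorem 3.2. At $\mu^2=4/5$ we obtain critical points but do not claim that they are local minima. Our proofs rely on independence of the coordinates, and a criterion for dependent coordinates is left for future work.

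# Chapter 5. Appendix

## 5.1 Preliminaries

The constants $c,C>0$ may change from line to line. They depend only on $p$, and in Section 5.4 also on $\alpha$. The rows of $X$ and $H$ are $x_i$ and $h_i$, and $e_i$ is the $i$-th coordinate vector. We use freely the Marcinkiewicz–Zygmund bound $\|h^\top z\|_q\le C_q\|h\|$, and the bound $\operatorname{sd}P(B,Q)\le C(\|B\|+\|Q\|)$ from (2.4).

Put

$$G(W)=\sum_i|w_i^\top z|,\qquad G'(W;H)=\sum_i\operatorname{sgn}(w_i^\top z)\,h_i^\top z,$$

$$\Delta=W-W_*,\qquad r=G(W)-G(W_*),\qquad \ell=\|\Delta^\top\mathbf 1\|.$$

We have $2nf(W,z)=\mathbf 1^\top Wz+G(W)$. The first term is odd in $z$ and the second is even, so

$$\mathcal L(W):=4n^2L(W)=\tfrac12\big(\ell^2+\operatorname{Var}r+(\mathbb Er)^2\big). \tag{5.1}$$

By dominated convergence, $\mathcal L$ is $C^1$ wherever no row of $W$ vanishes, and

$$\langle\nabla\mathcal L(W),H\rangle=\langle\Delta^\top\mathbf 1,H^\top\mathbf 1\rangle+\operatorname{Cov}\big(r,G'(W;H)\big)+\mathbb Er\cdot\mathbb EG'(W;H). \tag{5.2}$$

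A step $\eta\le cn$ for $L$ is a step $\gamma=\eta/(4n^2)\le c/n$ for $\mathcal L$. Since $\sum_i\|h_i\|\le\sqrt n\|H\|$,

$$\|H^\top\mathbf 1\|,\quad\|G'(W;H)\|_2,\quad\|G(W+H)-G(W)\|_2\ \le\ \sqrt n\,\|H\|. \tag{5.3}$$

Call a random variable $Z$ *$i$-bounded by $b$* if $|Z|\le(1+|z_i|)^2Y$, where $Y$ depends only on the other coordinates and $\|Y\|_4\le b$. A linear form $h^\top z$ is $i$-bounded by $C\|h\|$.

**Lemma 5.1.** *Let $w,w'$ be within $1/3$ of $e_i$, and let $\Omega=\{\operatorname{sgn}(w^\top z)\ne\operatorname{sgn}(w'^\top z)\}$. If $Z,Z'$ are $i$-bounded by $b,b'$, then*

$$\mathbb E[\mathbb I_\Omega|ZZ'|]\le C\|w-w'\|\,bb'.$$

*Proof.* Write $w=a(e_i+v)$ and $w'=a'(e_i+v')$ with $v,v'\perp e_i$. Then $a,a'\ge2/3$, $\|v\|,\|v'\|\le1/2$ and $\|v-v'\|\le C\|w-w'\|$. On $\Omega$, the coordinate $z_i$ lies between $-v^\top z$ and $-v'^\top z$. A Lipschitz density is bounded, so integration over $z_i$ bounds the expectation by

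$$C\,\mathbb E\big[|(v-v')^\top z|\,(1+|v^\top z|+|v'^\top z|)^4\,YY'\big].$$

Hölder's inequality finishes the proof. □

Define $\mathcal B(W,W')=G(W')-G(W)-G'(W;W'-W)$. Its $i$-th summand is nonnegative, vanishes when $w_i^\top z$ and $w_i'^\top z$ have the same sign, and is at most $2|(w_i'-w_i)^\top z|$. If $\|W-I\|_{row},\|W'-I\|_{row}\le1/3$, Lemma 5.1 gives

$$0\le\mathbb E\mathcal B(W,W')\le C\|W-W'\|^2,\qquad\mathbb E\big[|h^\top z|\,\mathcal B(W,W')\big]\le C\|h\|\,\|W-W'\|^2. \tag{5.4}$$

## 5.2 The second order approximation

Put $\Phi(X)=P(X,\rho X^\top X)$. Its derivative in the direction $H$ is

$$J(X,H)=P\big(H,\rho(X^\top H+H^\top X)\big).$$

**Lemma 5.2.** *Let $\|X\|_{row}\le\phi\le1/3$. For every $H$ there is a decomposition $G'(I+X;H)=J(X,H)+M+T$ with the following properties.*

*(a) $\|M\|_2\le C\sqrt\phi\,\|H\|$.*

*(b) $|\operatorname{Cov}(P(B,Q),M)|\le C\sum_ib_i\|x_i\|\|h_i\|$, where $b_i=\|Be_i\|+\|B^\top e_i\|+\|Qe_i\|$.*

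*(c) $\operatorname{sd}T\le C\sum_i\|x_i\|^2\|h_i\|$.*

*(d) If $X=A+\theta H$ with $0\le\theta\le1$ and $\|A\|_{oper},\|H\|_{row}\le\delta\le1/6$, then $\operatorname{sd}T\le C\delta(\|H\|+\|H^\top H\|)$.*

*Proof.* Write $e_i+x_i=a_i(e_i+v_i)$ with $a_i=1+x_{ii}$ and $v_i\perp e_i$. Then $\|v_i\|\le\frac32\|x_i\|\le\frac12$. Let $\hat h_i=h_i-h_{ii}e_i$ and

$$s_i=\operatorname{sgn}(z_i+v_i^\top z)-\operatorname{sgn}(z_i),\qquad g_i=s_i\,h_i^\top z,\qquad q_i=(x_i^\top z)(h_i^\top z).$$

Then $G'(I+X;H)-J(X,H)=\sum_i(g_i-2\rho q_i)$. Let $\mathbb E_i$ integrate over $z_i$, and let $D_i=\mathrm{Id}-\mathbb E_i$. These operators are commuting orthogonal projections of $L^2$. We take

$$M=\sum_iD_i(g_i-2\rho q_i),\qquad T=\sum_i\mathbb E_i(g_i-2\rho q_i).$$

**(a)** The sum $\sum_iD_iq_i$ is a centered quadratic form. The $i$-th row of its matrix is $x_{ii}h_i+h_{ii}a_iv_i$, so its $L^2$ norm is at most $C\phi\|H\|$. By Lemma 5.1,

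$$\sum_i\mathbb E(D_ig_i)^2\le\sum_i\mathbb Eg_i^2\le C\phi\|H\|^2.$$

It remains to bound the cross terms. Fix $i\ne j$. Let $z'$ be an independent copy of $z$, and let $z^{(j)}$ be $z$ with $z_j$ replaced by $z_j'$. Then

$$\mathbb E[D_ig_i\,D_jg_j]=\mathbb E[D_jg_i\,D_ig_j]=\mathbb E\big[(g_i(z)-g_i(z^{(j)}))(g_j(z)-g_j(z^{(i)}))\big]. \tag{5.5}$$

Let $\bar v_i=\sum_{l\ne i,j}v_{il}z_l$ and $\bar h_i=\sum_{l\ne i,j}h_{il}z_l$, and define $\bar v_j,\bar h_j$ likewise. The variable

$$S=|\bar v_i|+|\bar v_j|+|z_i'|+|z_j'|$$

has bounded moments and does not depend on $z_i,z_j$.

If the first factor in the last expectation of (5.5) is nonzero, then $s_i(z)\ne0$ or $s_i(z^{(j)})\ne0$. Hence $|z_i|\le|\bar v_i|+\frac12(|z_j|+|z_j'|)$. The second factor gives the symmetric inequality. So $|z_i|+|z_j|\le2S$ whenever the product is nonzero. On this event, the identity

$$g_i(z)-g_i(z^{(j)})=s_i(z)h_{ij}(z_j-z_j')+\big(s_i(z)-s_i(z^{(j)})\big)h_i^\top z^{(j)}$$

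bounds the absolute value of the first factor by

$$\Gamma_i=6|h_{ij}|S\;\mathbb I\{|z_i|\le|\bar v_i|+2|v_{ij}|S\}+2\big(|\bar h_i|+3\|h_i\|S\big)\,\mathbb I\{|z_i+\bar v_i|\le2|v_{ij}|S\}.$$

The second factor is bounded by the corresponding $\Gamma_j$. Now $\Gamma_i$ does not depend on $z_j$, and $\Gamma_j$ does not depend on $z_i$. Thus (5.5) is at most $\|\mathbb E_i\Gamma_i\|_2\|\mathbb E_j\Gamma_j\|_2$ in absolute value. Since $p$ is bounded,

$$\|\mathbb E_i\Gamma_i\|_2\le Ck_{ij},\qquad k_{ij}=|h_{ij}|\|v_i\|+\|h_i\||v_{ij}|.$$

Finally, $\sum_{i\ne j}k_{ij}k_{ji}\le\sum_{i\ne j}k_{ij}^2\le C\phi^2\|H\|^2$.

**(b)** For $P=P(B,Q)$, the covariance equals $\sum_i\mathbb E[(D_iP)(g_i-2\rho q_i)]$. The variable

$$D_iP=B_{ii}(|z_i|-\mu)+Q_{ii}(z_i^2-1)+\operatorname{sgn}(z_i)\sum_{j\ne i}B_{ij}z_j+z_i\sum_{j\ne i}\big(B_{ji}\operatorname{sgn}(z_j)+2Q_{ij}z_j\big)$$

is $i$-bounded by $Cb_i$. Apply Lemma 5.1 to the term with $g_i$, and Hölder's inequality to the term with $q_i$.

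**(c)** Direct integration gives, up to an additive constant,

$$T=\sum_i\big[\psi_i(v_i^\top z)\,\hat h_i^\top z-h_{ii}\,\omega(v_i^\top z)\big],$$

$$\psi_i(y)=2\int_0^yp(x)\,dx-2\rho a_iy,\qquad\omega(y)=2\int_0^yxp(x)\,dx.$$

Since $p$ is Lipschitz, $|\psi_i'(y)|\le C(|y|+\|x_i\|)$. So $|\psi_i(y)|\le C|y|(|y|+\|x_i\|)$, and also $|\omega(y)|\le Cy^2$. The $i$-th summand therefore has $L^2$ norm at most $C\|x_i\|^2\|h_i\|$.

**(d)** The function $T$ is even in $z$, so $\mathbb E\nabla T=0$. Its gradient is locally Lipschitz. Applying the Poincaré inequality to $T$, and then to each partial derivative, gives $\operatorname{Var}T\le C_P^2\,\mathbb E\|\nabla^2T\|^2$. Almost everywhere,

$$\nabla^2T=\sum_{i:\,v_i\ne0}\big[U_i\,v_iv_i^\top+V_i\,(v_i\hat h_i^\top+\hat h_iv_i^\top)\big],$$

where $U_i=\psi_i''(v_i^\top z)\hat h_i^\top z-h_{ii}\omega''(v_i^\top z)$ and $V_i=\psi_i'(v_i^\top z)$. We have $|\psi_i''|\le C$, $|\omega''(y)|\le C(1+|y|)$ and $\|x_i\|\le2\delta$. Hence $\|U_i\|_2\le C\|h_i\|$ and $\|V_i\|_2\le C\delta$.

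Let $\tilde x_i$ be the rows of $\tilde X=A-\operatorname{diag}(x_{11},\dots,x_{nn})$, so that $\|\tilde X\|_{oper}\le3\delta$. Substitute $v_i=(\tilde x_i+\theta h_i)/a_i$ and $\hat h_i=h_i-h_{ii}e_i$. Then $\nabla^2T$ becomes a sum of a bounded number of matrices of the following forms, or their transposes:

$$\sum_i\tilde x_i\xi_i^\top,\qquad\sum_ie_i\xi_i^\top,\qquad\sum_i\chi_ih_ih_i^\top.$$

Here the random vectors satisfy $\mathbb E\|\xi_i\|^2\le C\delta^2\|h_i\|^2$, and the random scalars satisfy $\|\chi_i\|_2\le C\delta$. Since $\|\tilde X\|_{oper}\le1$, the first two forms have mean square norm at most $C\delta^2\|H\|^2$. The third has mean square norm

$$\sum_{i,j}\mathbb E[\chi_i\chi_j]\,(h_i^\top h_j)^2\le C\delta^2\|HH^\top\|^2=C\delta^2\|H^\top H\|^2.\qquad□$$

We also apply this lemma to increments of $G$, by integrating along segments in

$$G(I+X+H)-G(I+X)=\int_0^1G'(I+X+\theta H;H)\,d\theta. \tag{5.6}$$

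## 5.3 Proof of Theorems 2.4 and 3.1

**Lemma 5.3.** *Let $\delta>0$ be sufficiently small in terms of $p$, and let $\|W_*-I\|_{oper}\le\delta$. Assume that either*

*(i) $\|\Delta\|\le\delta$, or*

*(ii) $\mu^2<4/5$ and $\|\Delta\|_{row}\le\delta$.*

*Put $\mathcal N^2=\|\Delta\|^2+\|\Delta^\top\Delta\|^2$. Then, with constants independent of $\delta$,*

$$\operatorname{Cov}\big(r,G'(W;\Delta)\big)\ge c\mathcal N^2,\qquad c\mathcal N^2\le\operatorname{Var}r\le C\mathcal N^2.$$

*Proof.* Let $A=W_*-I$, $Q=\Delta^\top\Delta$ and $S=(\Delta+\Delta^\top)/2$. By Lemma 5.2(a),(d) and $\|A^\top\Delta\|\le\delta\|\Delta\|$,

$$\operatorname{sd}\big(G'(W_*+\theta\Delta;\Delta)-P(\Delta,2\theta\rho Q)\big)\le C\sqrt\delta\,\mathcal N\qquad(0\le\theta\le1).$$

Integration gives $\operatorname{sd}(r-P(\Delta,\rho Q))\le C\sqrt\delta\,\mathcal N$. So $r$ and $G'(W;\Delta)$ have standard deviation at most $C\mathcal N$. By (2.4), their covariance is within $C\sqrt\delta\,\mathcal N^2$ of

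$$F=(1-\mu^2)\|\Delta\|^2+2\sum_{i\ne j}(\mu S_{ij}+\rho Q_{ij})(\mu S_{ij}+2\rho Q_{ij})+\sum_i\big(3\rho\nu_1\Delta_{ii}Q_{ii}+2\rho^2\nu_2Q_{ii}^2\big).$$

In case (i), $\|Q\|\le\delta\|\Delta\|$. Thus $F\ge(1-\mu^2-C\delta)\|\Delta\|^2\ge c\mathcal N^2$. For Gaussian input, the leading constant agrees with the Hessian bound at the teacher in [11].

In case (ii), completing a square shows that for $0<\vartheta<1$,

$$(a+b)(a+2b)\ge\vartheta b^2-\frac{1+4\vartheta}{8-4\vartheta}\,a^2.$$

Also $\|S\|\le\|\Delta\|$ and $\sum_i|\Delta_{ii}|Q_{ii}\le\delta\operatorname{tr}Q=\delta\|\Delta\|^2$. Therefore

$$F\ge\Big(1-\mu^2-\frac{1+4\vartheta}{4-2\vartheta}\,\mu^2-C\delta\Big)\|\Delta\|^2+2\rho^2\min(\vartheta,\nu_2)\|Q\|^2.$$

As $\vartheta,\delta\to0$, the first coefficient tends to $1-\frac54\mu^2>0$. Choosing first $\vartheta$ and then $\delta$ small gives $F\ge c\mathcal N^2$.

In both cases the covariance bound follows for small $\delta$. The lower bound on $\operatorname{Var}r$ then follows from the Cauchy–Schwarz inequality. □

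In either case, (5.1) shows that $\mathcal L$ is within constant factors of $\ell^2+\mathcal N^2+(\mathbb Er)^2$. In particular, $\mathcal L\ge c\|\Delta\|^2$.

*Proof of Theorem 2.4.* We have $G'(W;\Delta)=r+\mathcal B(W,W_*)$. If $\|\Delta\|\le\delta$, then (5.2), (5.4) and Lemma 5.3 give

$$\langle\nabla\mathcal L,\Delta\rangle\ge\ell^2+c\mathcal N^2+\tfrac12(\mathbb Er)^2-C\|\Delta\|^4\ge c\mathcal L.$$

By (5.3), $\|\nabla\mathcal L\|^2\le4n\mathcal L$. So, when $\gamma n$ is small enough,

$$\|\Delta-\gamma\nabla\mathcal L\|^2\le\|\Delta\|^2-c\gamma\mathcal L\le(1-c\gamma)\|\Delta\|^2.$$

The iterates stay in the ball, and the theorem follows by induction. □

*Proof of Theorem 3.1.* **(a)** The term $\|\Delta\|^4$ may now be large. We remove it by changing the test direction. Put

$$\tau=\frac{\mathbb E\mathcal B(W,W_*)}{\mathbb EG(W)},\qquad H=\Delta-\tau W.$$

Conditioning on $z_i$ gives $\mathbb E|w_i^\top z|\ge\mu w_{ii}$, so $\mathbb EG(W)\ge n\mu/2$. By (5.4) and $\|\Delta\|\le\delta\sqrt n$,

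$$0\le\tau\le C\delta^2,\qquad\tau\sqrt n\le C\delta\|\Delta\|.$$

Since $G'(W;W)=G(W)=r+G(W_*)$, our choice gives $\mathbb EG'(W;H)=\mathbb Er$. Formula (5.2) becomes

$$\begin{aligned}\langle\nabla\mathcal L,H\rangle={}&(1-\tau)\ell^2-\tau\langle\Delta^\top\mathbf 1,W_*^\top\mathbf 1\rangle+\operatorname{Cov}\big(r,G'(W;\Delta)\big)\\&-\tau\operatorname{Var}r-\tau\operatorname{Cov}\big(r,G(W_*)\big)+(\mathbb Er)^2.\end{aligned}$$

We have $\|W_*^\top\mathbf 1\|\le2\sqrt n$. The function $z\mapsto G(W_*)$ is $2\sqrt n$-Lipschitz, so the Poincaré inequality gives $\operatorname{sd}G(W_*)\le C\sqrt n$. The terms containing $\tau$ therefore total at most $C\delta(\ell^2+\mathcal N^2)$ in absolute value. Also $\|H\|\le2\|\Delta\|$ for small $\delta$. Lemma 5.3 now gives constants $c_1,C_1$ with

$$\langle\nabla\mathcal L,H\rangle\ge c_1\mathcal L,\qquad\|H\|^2\le C_1\mathcal L. \tag{5.7}$$

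Hence $\|\nabla\mathcal L\|^2\ge(c_1^2/C_1)\mathcal L$. Together with $\mathcal L\ge c\|\Delta\|^2$, this proves (a).

**(b)** The set $\mathcal K$ lies in the region of (a). Let $W,W+Y\in\mathcal K$. Expanding the squares in (5.1) gives

$$\begin{aligned}\mathcal L(W+Y)-\mathcal L(W)-\langle\nabla\mathcal L(W),Y\rangle={}&\tfrac12\|Y^\top\mathbf 1\|^2+\tfrac12\|G(W+Y)-G(W)\|_2^2\\&+\mathbb E[r\,\mathcal B(W,W+Y)].\end{aligned}$$

This is at most $Cn\|Y\|^2$, by (5.3), (5.4) and $|r|\le\sum_j|(\Delta z)_j|$. The projected step $W^+$ minimizes $\langle\nabla\mathcal L(W),Y\rangle+\|Y\|^2/(2\gamma)$ over $W+Y\in\mathcal K$. So, when $\gamma n$ is small enough,

$$\mathcal L(W^+)\le\mathcal L(W)+\min_{W+Y\in\mathcal K}\Big(\langle\nabla\mathcal L(W),Y\rangle+\frac{\|Y\|^2}{2\gamma}\Big).$$

The point $W-H=W_*+\tau W$ belongs to $\mathcal K$, because $\|\tau W\|_{row}\le C\delta^2\le\delta/3$. We may assume $\gamma c_1/C_1\le1$, and then convexity of $\mathcal K$ allows $Y=-(\gamma c_1/C_1)H$. By (5.7),

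$$\mathcal L(W^+)\le\Big(1-\frac{\gamma c_1^2}{2C_1}\Big)\mathcal L(W).$$

Convergence to $W_*$ follows from (a). □

## 5.4 Proof of Theorems 3.2 and 3.3

In Steps 1–3 we assume only that $\alpha<\alpha_0$ and that $u$ is as in Theorem 3.2. Put $\epsilon=n^{-1/2}$ and $\Pi=uu^\top$.

**Step 1: the center of the trap.** Let

$$\lambda=\frac{2\rho}\mu,\qquad\kappa=\frac{1-\mu^2}{\mu^2},\qquad s=1-\lambda\alpha.$$

The condition $\alpha<\alpha_0$ says that $s>2\sqrt\kappa$. Define

$$y=\frac{s+\sqrt{s^2-4\kappa}}2,\qquad\beta=\frac{1+y}\lambda.$$

Then

$$y(s-y)=\kappa,\qquad 2y>s,\qquad\beta-\alpha=(s+y)/\lambda>0. \tag{5.8}$$

For $X=-\alpha\Pi$ and $X=-\beta\Pi$, (5.4) gives

$$\mathbb EG(I+X)=n\mu+\mu\operatorname{tr}X+\mathbb E\mathcal B(I,I+X)=n\mu+O(1).$$

So there is a scalar $c_n=1+O(1/n)$ for which $W_\circ=c_n(I-\beta\Pi)$ satisfies $\mathbb EG(W_\circ)=\mathbb EG(W_*)$. We have

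$$\|W_\circ-(I-\beta\Pi)\|\le C\epsilon,\qquad\|W_\circ-I\|_{row}+\|W_*-I\|_{row}\le C\epsilon. \tag{5.9}$$

From now on $W=W_\circ+H$ and $d=\max(\|H\|,\epsilon)\le d_0$, where $d_0$ is a small constant chosen below.

**Step 2: reduction to the approximation.** Put

$$R_0=\Phi(-\beta\Pi)-\Phi(-\alpha\Pi),\qquad J_0=J(-\beta\Pi,H),\qquad q=P(0,\rho H^\top H).$$

Their standard deviations are $O(1)$, $O(d)$ and $O(d^2)$. Define three errors by

$$G(W_\circ)-G(W_*)=R_0+\mathcal E_0,\qquad G(W)-G(W_\circ)=J_0+\mathcal E_1,\qquad G'(W;H)=J_0+2q+\mathcal E_2.$$

By (5.9), replacing $W_\circ-I$ by $-\beta\Pi$ changes $\Phi$ by $O(\epsilon)$ and $J(\cdot,H)$ by $O(\epsilon d)$ in standard deviation.

Apply Lemma 5.2 and (5.6) on the segment from $W_*$ to $W_\circ$. There, all rows of $X$ and of the direction have norm $O(\epsilon)$. Part (a) gives $\|M\|_2\le C\sqrt\epsilon$, and part (c) gives $\operatorname{sd}T\le Cn\epsilon^3=C\epsilon$. In part (b), $\sum_ib_i\le C\sqrt n(\|B\|+\|Q\|)$. Hence

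$$\operatorname{sd}\mathcal E_0\le C\sqrt\epsilon,\qquad|\operatorname{Cov}(\mathcal E_0,P(B,Q))|\le C\epsilon(\|B\|+\|Q\|).$$

In particular, $|\operatorname{Cov}(\mathcal E_0,J_0+2q)|\le C\epsilon d$.

On the segment from $W_\circ$ to $W$ we have $\|X\|\le C$ and $\|x_i\|\le C\epsilon+\|h_i\|\le Cd$. So $\|M\|_2\le Cd^{3/2}$ and $\operatorname{sd}T\le C(\epsilon d+d^3)$. For $P=R_0$, the numbers $b_i$ in part (b) are $O(\epsilon)$. Hence

$$\operatorname{sd}\mathcal E_1+\operatorname{sd}\mathcal E_2\le Cd^{3/2},\qquad|\operatorname{Cov}(R_0,\mathcal E_2)|\le C(\epsilon d+d^3).$$

Since $r=R_0+\mathcal E_0+J_0+\mathcal E_1$ and $\epsilon\le d$, these bounds yield

$$\operatorname{Cov}\big(r,G'(W;H)\big)=\operatorname{Cov}(R_0,J_0)+2\operatorname{Cov}(R_0,q)+\operatorname{Var}J_0+O\big(\epsilon^{1/2}d^{3/2}+d^{5/2}\big). \tag{5.10}$$

By (2.4), $\operatorname{Var}R_0\ge(1-\mu^2)(\beta-\alpha)^2-O(\epsilon^2)$. Also $\operatorname{sd}r\ge\operatorname{sd}R_0-C(\sqrt\epsilon+d)$. So for small $d_0$ and large $n$,

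$$\mathcal L(W)\ge c\qquad\text{whenever }\|H\|\le d_0. \tag{5.11}$$

**Step 3: the main terms.** Decompose

$$H=h\Pi+au^\top+ub^\top+Z,\qquad a,b\perp u,\qquad Zu=Z^\top u=0.$$

The matrices $N$ of Lemma 2.3 for $R_0$ and $J_0$ are

$$N_0=\big[\mu(\alpha-\beta)+\rho(\beta^2-\alpha^2)\big]\Pi=\frac\mu{2\lambda}(y^2-s^2)\Pi,$$

$$N_1=\frac\mu2\big[-2yh\Pi+(a-yb)u^\top+u(a-yb)^\top+Z+Z^\top\big].$$

For any vector $v$, the diagonal of $uv^\top$ has norm at most $2\epsilon\|v\|$. This controls the diagonal terms in (2.4). Using (5.8), we get

$$\operatorname{Cov}(R_0,J_0)=\frac{\mu^2(s+y)h}\lambda\big[-\kappa+y(s-y)\big]+O(\epsilon d)=O(\epsilon d),$$

$$2\operatorname{Cov}(R_0,q)=\mu^2(y^2-s^2)(h^2+\|a\|^2)+O(\epsilon d^2).$$

The diagonal of $N_1$ has norm at most $\frac\mu2\|Z+Z^\top\|+C\epsilon d$. Subtracting its square from $\|N_1\|^2$ gives

$$\operatorname{Var}J_0\ge\mu^2\big[\kappa\|H\|^2+2y^2h^2+\|a-yb\|^2\big]-C\epsilon d^2.$$

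Since $\kappa+y^2=ys$, the three main terms in (5.10) total at least $\mu^2\mathcal Q(H)-C\epsilon d$, where

$$\mathcal Q(H)=\kappa\|Z\|^2+(2y-s)(y+s)h^2+(1+ys-s^2)\|a\|^2-2y\,a^\top b+ys\|b\|^2. \tag{5.12}$$

The coefficients of $\|Z\|^2$, $h^2$ and $\|b\|^2$ are positive. The form in $(a,b)$ has determinant

$$(1+ys-s^2)\,ys-y^2=\kappa(1-s^2).$$

If $\alpha>0$, then $0<s<1$, and therefore $\mathcal Q(H)\ge c\|H\|^2$ for all $H$.

**Step 4: the local minimum.** Assume $\alpha>0$. We bound the other two terms of (5.2). Since $u\perp\mathbf 1$, we have $H^\top\mathbf 1=\Delta^\top\mathbf 1-(c_n-1)\mathbf 1$. Thus

$$\langle\Delta^\top\mathbf 1,H^\top\mathbf 1\rangle\ge\tfrac12\ell^2-C\epsilon^2.$$

The choice of $c_n$ gives $\mathbb EG'(W;H)=\mathbb Er+\mathbb E\mathcal B(W,W_\circ)$. By (5.4),

$$\mathbb Er\cdot\mathbb EG'(W;H)\ge\tfrac12(\mathbb Er)^2-Cd^4.$$

For $d=\|H\|\ge\epsilon$, we conclude that

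$$\langle\nabla\mathcal L(W),H\rangle\ge\tfrac12\ell^2+\tfrac12(\mathbb Er)^2+d^2\big(c-C\sqrt{\epsilon/d}-C\sqrt d\big).$$

Put $\mathcal D=d^2+\ell^2+(\mathbb Er)^2$. Choose a large constant $K\ge1$ and a small constant $d_0$, and take $n$ so large that $2K\epsilon\le d_0$. Then

$$\langle\nabla\mathcal L(W),H\rangle\ge c\mathcal D\qquad\text{for }K\epsilon\le\|H\|\le d_0. \tag{5.13}$$

Let $\widehat W$ minimize $\mathcal L$ on the closed ball $\|H\|\le d_0$. By (5.13), $\|\widehat W-W_\circ\|<K\epsilon$. So $\widehat W$ is an interior point, and it is a local minimum in the full parameter space. With (5.9) and (5.11), this proves Theorem 3.2(a).

**Step 5: gradient descent is trapped.** On the ball we have $\operatorname{sd}r\le C$. Lemma 5.2(a),(c) gives $\operatorname{sd}G'(W;Y)\le C\|Y\|$ for every $Y$. From (5.2), (5.3) and $nd^2\ge1$,

$$\|\nabla\mathcal L\|^2\le C\big(n\ell^2+n(\mathbb Er)^2+1\big)\le Cn\mathcal D.$$

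Let $H^+=H-\gamma\nabla\mathcal L(W)$, with $\gamma n$ sufficiently small. There are two cases.

- If $K\epsilon\le\|H\|\le d_0$, then (5.13) gives $\|H^+\|^2\le(1-c\gamma)\|H\|^2$.
- If $\|H\|\le K\epsilon$, then (5.3) gives $\ell+|\mathbb Er|\le C\sqrt n\,d$. Hence $\|\nabla\mathcal L\|\le CnK\epsilon$ and $\|H^+\|\le2K\epsilon$.

So the iterates never leave the ball about $W_\circ$ of radius $\max(2K\epsilon,\|W^0-W_\circ\|)$, provided this radius is at most $d_0$. The proviso holds when $\|W^0-\widehat W\|\le d_0/2$. After finitely many steps the iterates remain within $2K\epsilon$ of $W_\circ$. Now (5.9) and (5.11) give the claims about (2.2).

All these iterates are within $4K\epsilon+2\|W^0-\widehat W\|$ of $W^0$. If $R\ge\max(8K\epsilon,4\|W^0-\widehat W\|)$, the projection in (2.3) is therefore never active. This proves Theorem 3.2(b). □

*Proof of Theorem 3.3.* Consider the permutation matrices $\pi$ with $\pi u=\pm u$. They satisfy $\pi W_*\pi^\top=W_*$ and preserve the law of $z$, so $\mathcal L(\pi W\pi^\top)=\mathcal L(W)$. The matrices fixed by all of them form the subspace

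$$\mathcal S=\operatorname{span}\{I,\mathbf 1\mathbf 1^\top,\Pi\},$$

which contains $W_\circ$. By invariance, the gradient at a point of $\mathcal S$ lies in $\mathcal S$.

Every $H\in\mathcal S$ is symmetric and has $u$ as an eigenvector, so $a=b=0$ in (5.12). Thus $\mathcal Q(H)\ge c\|H\|^2$ on $\mathcal S$ for every $\alpha<\alpha_0$. Step 4, restricted to $\mathcal S$, gives a local minimum $\widehat W$ of $\mathcal L|_{\mathcal S}$ within $K\epsilon$ of $W_\circ$. The gradient at $\widehat W$ lies in $\mathcal S$ and is orthogonal to $\mathcal S$, so it vanishes. The remaining claims follow from (5.9) and (5.11). □
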